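\documentclass[11pt]{scrartcl}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{The Smallest Menus for Equitably Allocating Indivisible Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
There are $\binom{m-1}{n-1}$ ways to cut a line of $m\geq n$ items into nonempty blocks for $n$ agents in a fixed order, and for any monotone utilities, one of them is equitable up to one item. We ask whether a smaller \emph{menu} of allocations, chosen before the utilities are known, can give the same guarantee. We show that none can, even for additive (not necessarily normalized) utilities, and we determine all menus that match the line: they are the menus of this size with no empty bundle and no trading cycle between two allocations. These are known to correspond to the linkage matching fields of Sturmfels and Zelevinsky. For the menus that come from triangulations of a product of two simplices, we also show that some member is envy-free up to one item once its bundles are suitably assigned to the agents. This extends a guarantee proved by Igarashi for the line.
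\end{abstract}

\section{Introduction}

A basic task in \emph{fair division} is to distribute indivisible items, such as offices or time slots, among agents who value them differently. An allocation is \emph{equitable} if all agents derive the same utility from their bundles, and \emph{envy-free} if no agent prefers the bundle of another. Neither property can always be met, so one usually asks that each violation disappear when a single item is removed. The resulting notions are called EQ1 and EF1.

Suksompong \cite{Suksompong19} showed that approximate fairness survives a severe restriction. Suppose that the items lie on a line and that the agents must receive contiguous blocks in a prescribed order. Then there is still an allocation in which any two utilities differ by at most $u_{\max}$, the largest marginal utility of an item, and unrestricted allocations do no better in the worst case. He remarked that this is somewhat surprising, because very few of the $n^m$ allocations of $m$ items to $n$ agents are contiguous.

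This remark suggests viewing the contiguous allocations as a \emph{menu}: a list that is drawn up before the utilities are known and always contains a fair allocation. Is there a shorter list with the same guarantee? If not, is the line the only way to obtain a shortest one?

For equitability, we answer both questions for all $m\geq n\geq 2$. A menu that contains an EQ1 allocation for all additive utilities has at least $\binom{m-1}{n-1}$ members. So does a menu that offers Suksompong's guarantee for all monotone utilities. (As in his theorem, utilities need not be normalized.) This is the number of ways to cut the line into nonempty blocks, so the line is optimal. Our main result is that a menu of this size has either guarantee if and only if it is \emph{nested}. This means that it lists one allocation for each choice of positive bundle sizes, and that an agent keeps all of her items when her size goes up by one at the expense of another agent. Equivalently, no bundle is empty and no two allocations in the menu admit a trading cycle. For any monotone utilities, such a menu contains an EQ1 allocation whose egalitarian welfare is the highest in the menu.

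With two agents, every nested menu comes from a line. With more agents there are other examples. One may fix a generic cost for giving each item to each agent and list the cheapest allocation for each choice of sizes. More generally, every triangulation of a product of two simplices yields a nested menu, which we call \emph{polyhedral}.

Our second result is that polyhedral menus also share the guarantees of the line for envy-freeness and proportionality. For any monotone utilities, a polyhedral menu has a member whose bundles can be assigned to the agents so that the result is EF1. Thus, for example, the offices of a building with $n$ entrances can be divided in an EF1 manner into $n$ groups, one per entrance, so that no division with the same group sizes has a smaller total distance to the entrances. For fixed $n$ and monotone utilities, we show that the resulting menus have optimal size up to a polylogarithmic factor. Table~\ref{table:summary} compares the guarantees.

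\begin{table}[ht]
\begin{center}
\begin{tabular}{|l||c|c|c|}
\hline
 & Contiguous & Polyhedral & Nested \\ \hline\hline
EQ1, best egalitarian welfare & \cite{MisraSoVa21} & Theorem~\ref{thm:eq} & Theorem~\ref{thm:eq} \\ \hline
EF1$^*$ & \cite{Igarashi23} & Theorem~\ref{thm:ef} & open \\ \hline
$\frac{n-1}{n}u_{\max}$-proportional$^*$ & \cite{Suksompong19} & Corollary~\ref{cor:prop} & open \\ \hline
\end{tabular}
\caption{Guarantees for three increasingly general classes of menus of size $\binom{m-1}{n-1}$. An asterisk means that the bundles may be permuted among the agents. Utilities are monotone in the first two rows and additive in the third. By Theorem~\ref{thm:lower}, no other menu of at most this size guarantees EQ1.}
\label{table:summary}
\end{center}
\end{table}

\subsection{Related work}

Misra et al.\ \cite{MisraSoVa21} strengthened Suksompong's equitability results. For any order of the agents, they compute in polynomial time a contiguous EQ1 allocation with the highest egalitarian welfare for that order. Without contiguity, Freeman et al.\ \cite{FreemanSiVa19} showed that EQ1 is compatible with Pareto optimality for positive additive utilities. Both existence statements follow from Theorem~\ref{thm:eq}, although the algorithms do not. Bil\`o et al.\ \cite{BiloCaFl22} proved that contiguous EF1 allocations exist for up to four agents, and Igarashi \cite{Igarashi23} proved it for any number of agents. Theorem~\ref{thm:ef} extends this existence result. We do not extend her refinements, such as the requirement that the removed item lie at the end of a block.

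The logarithm of the size of a menu is the number of bits needed to name one of its members, so menus are related to the communication questions studied by Feige \cite{Feige25}. The balancing sets of Alon et al.\ \cite{AlonBeCo88} are a similar notion for splitting a set into two parts. We are not aware of earlier work that determines the smallest fair menus.

The combinatorial objects in our answer are known. In the language of Loho and Smith \cite{LohoSm20}, they are \emph{tope arrangements}, which by their Theorem~3.32 are equivalent to the \emph{linkage matching fields} that Sturmfels and Zelevinsky \cite{SturmfelsZe93} introduced to study maximal minors. Nestedness is essentially an axiom of Galashin et al.\ \cite{GalashinNePo18}, and Yao \cite{Yao25} proved its equivalence with the absence of trading cycles in the variant where bundle sizes may be zero. Lemmas~\ref{lem:tree} and~\ref{lem:trim} below are versions of facts from this theory; the second is the transversal property of Chow covectors \cite{BernsteinZe93,LohoSm20}. We include short proofs. What is new is that fairness characterizes these objects.

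The proof of our key Lemma~\ref{lem:tight} was inspired by unique sink orientations of cubes \cite{SzaboWe01}, in particular by results that derive a unique sink or fixed point from local acyclicity \cite{GaoGaLa20,ShihDo05}.

\section{Preliminaries}

Let $N=\{1,\dots,n\}$ be the set of agents and $M$ a set of $m$ items, where $m\geq n\geq 2$. An \emph{instance} gives each agent $i$ a utility function $u_i:2^M\to\mathbb{R}$ with $u_i(\emptyset)=0$. Utilities are always \emph{monotone}: $u_i(S)\leq u_i(S')$ for $S\subseteq S'$. They are \emph{additive} if $u_i(S)=\sum_{g\in S}u_i(g)$. We write $S+g$ for $S\cup\{g\}$ and $S-g$ for $S\setminus\{g\}$. Let $u_{i,\max}=\max_{S,g}(u_i(S+g)-u_i(S))$ and $u_{\max}=\max_i u_{i,\max}$.

An \emph{allocation} $A=(A_1,\dots,A_n)$ is an ordered partition of $M$ into possibly empty bundles. Its \emph{egalitarian welfare} is $\min_i u_i(A_i)$, and its \emph{size vector} is $(|A_1|,\dots,|A_n|)$. A \emph{menu} is a set of allocations.

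\begin{definition}
An allocation $A$ is \emph{$u_{\max}$-equitable} if $|u_i(A_i)-u_j(A_j)|\leq u_{\max}$ for all $i,j\in N$. It is \emph{equitable up to one item (EQ1)} if for all $i,j\in N$ with $A_j\neq\emptyset$, some $g\in A_j$ satisfies $u_i(A_i)\geq u_j(A_j-g)$. It is \emph{envy-free up to one item (EF1)} if the same holds with $u_i(A_j-g)$ in place of $u_j(A_j-g)$.
\end{definition}

Every EQ1 allocation is $u_{\max}$-equitable. Let $Q$ be the set of vectors of $n$ positive integers with sum $m$, so that $|Q|=\binom{m-1}{n-1}$. We write $e_i$ for the $i$th unit vector and $e_I=\sum_{i\in I}e_i$.

\begin{definition}
A menu is \emph{nested} if it consists of one allocation $T(s)$ with size vector $s$ for each $s\in Q$, and
\[
T_i(s)\subseteq T_i(s+e_i-e_j)\qquad\text{whenever } i\neq j \text{ and } s_j\geq 2.
\]
\end{definition}

\begin{definition}
A \emph{trading cycle} between allocations $A$ and $B$ consists of distinct agents $i_1,\dots,i_k$, with $k\geq 2$, and items $g_\ell\in A_{i_\ell}\cap B_{i_{\ell+1}}$, where indices are taken modulo $k$. A menu is \emph{acyclic} if none of its allocations has an empty bundle and no two of them have a trading cycle.
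\end{definition}

\begin{proposition}
\label{prop:acyclic}
Two distinct allocations with the same size vector have a trading cycle. An acyclic menu has at most $\binom{m-1}{n-1}$ members, and if it has that many, it is nested.
\end{proposition}

\begin{proof}
Given $A$ and $B$, draw an arc for each item that changes hands, from its owner in $A$ to its owner in $B$. Directed cycles are trading cycles. If the size vectors agree, every agent has equal indegree and outdegree, so there is a directed cycle unless $A=B$. Hence an acyclic menu has at most one member for each $s\in Q$.

Suppose that it has one for each $s$, and take $A=T(s)$ and $B=T(s+e_i-e_j)$. The arcs decompose into a simple path from $j$ to $i$ and directed cycles. There are no cycles, so no arc leaves $i$.
\end{proof}

We next recall a standard source of acyclic menus; see \cite{DeLoeraRaSa10} for background. Let $\Delta_N$ and $\Delta_M$ be the simplices of probability vectors on $N$ and $M$. Identify the vertex $(e_j,e_g)$ of $\Delta_N\times\Delta_M$ with the edge $(j,g)$ of the complete bipartite graph on $N$ and $M$. An allocation is then a set of vertices of this polytope.

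\begin{definition}
A menu is \emph{polyhedral} if, for some triangulation of $\Delta_N\times\Delta_M$ with no new vertices, it consists of the allocations that have no empty bundle and are simplices (of any dimension) of the triangulation.
\end{definition}

Fix such a triangulation. The two alternating halves of a cycle in the bipartite graph have the same barycenter. Therefore every simplex is a forest, and the two halves cannot both be simplices. In particular, the menu is acyclic.

For $y\in\Delta_N$, write the point $(y,(\frac1m,\dots,\frac1m))$ as a convex combination of the vertices of a simplex containing it, and multiply the coefficients by $m$. This gives a nonnegative matrix $x=x(y)$ with
\begin{equation}
\label{eq:margins}
\sum_{j\in N}x_{jg}=1\quad(g\in M),\qquad \sum_{g\in M}x_{jg}=my_j\quad(j\in N).
\end{equation}
The matrix depends continuously on $y$, and its support is a simplex. For $s\in Q$, the matrix $x(s/m)$ has integer row and column sums and is supported on a forest. Removing leaves one at a time shows that it is integral, so it is an allocation with size vector $s$. By Proposition~\ref{prop:acyclic}, every polyhedral menu is nested.

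\begin{example}
\label{ex:cost}
Let $c(j,g)$ be the cost of placing item $g$ in bundle $j$, and assume that the two halves of each cycle have different total costs. Lifting the vertices to these heights and taking the lower hull gives a triangulation for which $x(y)$ is the cheapest nonnegative solution of \eqref{eq:margins}. Thus the cheapest allocations for the size vectors in $Q$ form a polyhedral menu. If $M=\{1,\dots,m\}$ and $c$ is a small perturbation of $c(j,g)=-jg$, these are the contiguous allocations with nonempty blocks in the order $1,\dots,n$.
\end{example}

For $n=2$, the bundles of the first agent in a nested menu form a chain, so the menu is contiguous for some order of the items. For $n=3$, a nested menu need not even be polyhedral. The following example is known \cite{CelayaLoYu20,SturmfelsZe93}.

\begin{example}
\label{ex:cyclic}
Take three agents and five items. Each agent always receives one private item. The other two items $g$ and $h$ either go to the same agent, or $g$ goes to some agent $j$ and $h$ to agent $j+1$ modulo $3$. These six allocations form an acyclic, hence nested, menu. Suppose that it came from a triangulation. In the prism spanned by the vertices involving $g$ and $h$, some tetrahedron would consist of $(1,g),(2,g),(3,g)$ and a vertex $(j,h)$. Its edge $\{(j+1,g),(j,h)\}$ would cross the edge $\{(j,g),(j+1,h)\}$, which is impossible.
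\end{example}

\section{Nested Menus}

On a line, one can give the agents minimal satisfactory blocks, working inward from both ends, and leave the rest to one designated agent. In this section we show that every nested menu has a unique allocation of this kind, provided that the other agents can be satisfied at all. Fix a nested menu $T$. We first need a substitute for the order of the agents on the line.

\begin{lemma}
\label{lem:tree}
Let $t$ be a vector of $n$ positive integers with sum $m-1$. The bipartite graph $G_t$ that joins each agent $i$ to the items in $T_i(t+e_i)$ is a spanning tree. If agent $j$ is not on the path between agents $i$ and $k$, then $T_j(t+e_i)=T_j(t+e_k)$.
\end{lemma}

\begin{proof}
By nestedness, $G_t$ contains each allocation $T(t+e_k)$. In particular, every component contains an agent. If $I$ is the set of agents of a component, then for every $k$, the items of the component are those that $T(t+e_k)$ gives to $I$. Their number is $\sum_{i\in I}t_i+1$ if $k\in I$ and $\sum_{i\in I}t_i$ if $k\notin I$. This forces $I=N$. So $G_t$ is connected, and it has $m+n-1$ edges.

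Root the tree at $k$ and give each item to its parent. The resulting allocation has size vector $t+e_k$. It equals $T(t+e_k)$, since a trading cycle between the two would be a cycle of $G_t$. Hence, for $j\neq k$, the bundle $T_j(t+e_k)$ consists of all neighbors of $j$ except the one in the direction of $k$. The last claim follows.
\end{proof}

Given $s\in Q$ and an agent $r$, called the \emph{root}, define the \emph{trimmed bundles} of $T(s)$ by
\[
P_j=\begin{cases}
T_r(s) & \text{if } j=r,\\
T_j(s+e_r-e_j) & \text{if } j\neq r \text{ and } s_j\geq 2,\\
\emptyset & \text{if } j\neq r \text{ and } s_j=1.
\end{cases}
\]
For $j\neq r$, nestedness shows that $P_j$ is $T_j(s)$ with one item removed.

\begin{lemma}
\label{lem:trim}
For any $s,s'\in Q$ and any root $r$, the trimmed bundles of $T(s)$ satisfy $T_j(s')\subseteq P_j$ for some agent $j$.
\end{lemma}

\begin{proof}
Let $q=s+e_r$, so that $|P_j|=q_j-1$ for all $j$. We use induction on $\sum_k\max\{0,s'_k-q_k\}$. If this sum is zero, then $s'=q-e_j$ for some $j$, and $T_j(s')=P_j$.

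Otherwise, choose $k$ with $s'_k>q_k$ and let $t=s'-e_k$. The set $I=\{i:t_i<q_i\}$ is nonempty and does not contain $k$. Let $i$ be a member of $I$ closest to $k$ in $G_t$. By induction, $T_j(t+e_i)\subseteq P_j$ for some $j$, and comparing sizes gives $j\in I$. If $j=i$, then $T_j(s')\subseteq T_j(t+e_i)$ by nestedness. If $j\neq i$, then $j$ is not on the path from $k$ to $i$, so $T_j(s')=T_j(t+e_i)$ by Lemma~\ref{lem:tree}.
\end{proof}

Fix a root $r$. For each $j\neq r$, let $\mathcal{U}_j$ be a family of nonempty bundles that is closed under taking supersets. Call $T(s)$ \emph{acceptable} if $T_j(s)\in\mathcal{U}_j$ for all $j\neq r$. Call it \emph{tight} if, in addition, $P_j\notin\mathcal{U}_j$ for all $j\neq r$.

\begin{lemma}
\label{lem:tight}
If the menu contains an acceptable allocation $B$, then it contains exactly one tight allocation $A$. Moreover, $B_r\subseteq A_r$.
\end{lemma}

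\begin{proof}
If $A$ is tight, then $B_j\subseteq P_j$ is impossible for $j\neq r$, so Lemma~\ref{lem:trim} gives $B_r\subseteq A_r$. It remains to prove existence and uniqueness. The case $m=n$ is trivial, so let $m>n$. We may assume that $r=n$.

\emph{Requests}: Let $D=\{1,\dots,m\}^{n-1}$. We regard $z\in D$ as a list of requested sizes. Serve the agents in order, always reserving one item for each later agent:
\[
s_j(z)=\min\Big\{z_j,\ m-(n-j)-\sum_{k<j}s_k(z)\Big\}\quad(j<n),\qquad s_n(z)=m-\sum_{k<n}s_k(z).
\]
Then $s(z)\in Q$. Let $\rho$ be the last agent with $s_\rho(z)\geq 2$. All agents before $\rho$ have their requests met, and the agents $k$ with $\rho\leq k<n$ receive as much as the rule allows. Hence, if $z_k<m$,
\begin{equation}
\label{eq:raise}
s(z+e_k)=\begin{cases}s(z)+e_k-e_\rho & \text{if } k<\rho,\\ s(z) & \text{if } k\geq\rho.\end{cases}
\end{equation}
For $j<n$, set $\chi_j(z)=0$ if $s_j(z)=z_j$ and $T_j(s(z))\notin\mathcal{U}_j$, and set $\chi_j(z)=1$ otherwise. Let $J(z)=\{j<n:z_j<m\}$. These functions have three properties.
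\begin{enumerate}
\item If $z_j=m$, then $\chi_j(z)=1$, since the request cannot be met.
\item The function $\chi_j$ is nondecreasing in $z_j$. For $j<\rho$ this follows from \eqref{eq:raise} and nestedness. For $j\geq\rho$ the larger request is not met.
\item Every nonempty $J\subseteq J(z)$ contains an agent $k$ such that $\chi_j(z+e_k)=\chi_j(z)$ for all $j\in J-k$. Indeed, any $k\in J$ with $k\geq\rho$ works by \eqref{eq:raise}. If there is none, take $k\in J$ closest to $\rho$ in the tree $G_{s(z)-e_\rho}$. By Lemma~\ref{lem:tree}, the other agents in $J$ keep their bundles.
\end{enumerate}
Put $\chi_j(z-e_j)=0$ when $z_j=1$. Call $z\in D$ a \emph{sink} if $\chi_j(z)=1$ and $\chi_j(z-e_j)=0$ for all $j<n$.

\emph{There is exactly one sink}: For $y\in D$ and $J\subseteq J(y)$, define the integer
\[
E(y,J)=\sum_{I\subseteq J}(-1)^{|I|}\prod_{j\in J}\chi_j(y+e_{I-j}).
\]
By Property 2, the number of sinks is the left-hand side of
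\begin{equation}
\label{eq:count}
\sum_{z\in D}\ \prod_{j<n}\big(\chi_j(z)-\chi_j(z-e_j)\big)=\sum_{y\in D}E(y,J(y)).
\end{equation}
To verify this identity, expand the product, let $I$ be the set of factors that contribute their second term, and substitute $y=z-e_I$. The terms with $y\notin D$ vanish. The others range over all $y\in D$ and $I\subseteq J(y)$, and their factors with $j\notin J(y)$ equal $1$ by Property 1.

We show by induction on $|J|$ that $E(y,J)=0$ whenever $J\neq\emptyset$. Consider
\begin{align*}
F&=\sum_{I\subseteq J}(-1)^{|I|}\prod_{j\in J}\big(1-2\chi_j(y+e_{I-j})\big)\\
&=\sum_{J'\subseteq J}(-2)^{|J'|}\sum_{H\subseteq J\setminus J'}(-1)^{|H|}E(y+e_H,J').
\end{align*}
In the second line, the inner sum vanishes for $J'=\emptyset$ because $E(\cdot,\emptyset)=1$, and for $\emptyset\neq J'\subsetneq J$ by induction. Thus $F=(-2)^{|J|}E(y,J)$. The first line is a sum of $2^{|J|}$ terms equal to $\pm1$. For the agent $k$ given by Property 3, the terms with $I=\emptyset$ and $I=\{k\}$ cancel. Hence $|F|<2^{|J|}$, and the integer $E(y,J)$ is zero.

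Only $y=(m,\dots,m)$ therefore contributes to the right-hand side of \eqref{eq:count}, and it contributes $1$.

\emph{The sink gives the tight allocation}: If all requests in $z$ are met and $z_j\geq2$, then $s(z-e_j)=s(z)+e_n-e_j$. So tight allocations correspond bijectively to sinks in which all requests are met. It suffices to show that the sink $z$ has no unmet request.

Suppose otherwise. Let $s=s(z)$, and let $k$ be the first agent with $s_k<z_k$. Then $s_j=1$ for all $j>k$, and $s(z-e_k)=s$. Since $\chi_k(z-e_k)=0$, we get $z_k=s_k+1$ and $T_k(s)\notin\mathcal{U}_k$. For $j<k$ with $s_j\geq 2$, we have $s(z-e_j)=s+e_k-e_j$, and so $T_j(s+e_k-e_j)\notin\mathcal{U}_j$. Thus the trimmed bundles of $T(s)$ \emph{with root $k$} satisfy $P_j\notin\mathcal{U}_j$ for all $j<n$, and $P_n=\emptyset$. No agent $j$ can then have $B_j\subseteq P_j$, contradicting Lemma~\ref{lem:trim}.
\end{proof}

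Uniqueness gives a short proof of the converse to Proposition~\ref{prop:acyclic}.

\begin{proposition}
\label{prop:nested}
Every nested menu is acyclic.
\end{proposition}

\begin{proof}
Suppose that members $A$ and $B$ have a trading cycle $g_\ell\in A_{i_\ell}\cap B_{i_{\ell+1}}$, $\ell=1,\dots,k$. Take $i_k$ as the root. For each agent $j$ outside the cycle, let $\mathcal{U}_j$ consist of all nonempty bundles.

First let $\mathcal{U}_{i_\ell}$, for $\ell<k$, consist of the bundles containing $g_\ell$. Applying Lemma~\ref{lem:tight} to $A$ gives a tight allocation $A^*$ with $g_\ell\in A^*_{i_\ell}$ for all $\ell$, including $\ell=k$. Using $g_{\ell-1}$ in place of $g_\ell$, we similarly obtain from $B$ a tight allocation $B^*$ with $g_{\ell-1}\in B^*_{i_\ell}$ for all $\ell$.

In both allocations, the trimmed bundle of $i_\ell$ for $\ell<k$ contains neither $g_{\ell-1}$ nor $g_\ell$: one is excluded by tightness, and the other belongs to a different agent. So both are tight when $\mathcal{U}_{i_\ell}$ consists of the bundles containing at least one of these two items. They give $g_1$ to different agents, which contradicts uniqueness.
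\end{proof}

\section{Equitability}

We now show that nestedness is all that the equitability guarantees of the line require.

\begin{theorem}
\label{thm:eq}
For any monotone utilities, every nested menu contains an EQ1 allocation whose egalitarian welfare is the highest in the menu.
\end{theorem}

\begin{proof}
Let $w$ be the highest egalitarian welfare in the menu. Among the members attaining it, choose $B$ with the fewest agents of utility exactly $w$, and let the root $r$ be one of these agents. For $j\neq r$, let $\mathcal{U}_j$ consist of the nonempty bundles $S$ with $u_j(S)\geq w$ if $u_j(B_j)=w$, and of those with $u_j(S)>w$ if $u_j(B_j)>w$.

The allocation $B$ is acceptable, so Lemma~\ref{lem:tight} gives a tight allocation $A$ with $B_r\subseteq A_r$. In $A$, every agent has utility at least $w$, and every agent who was above $w$ remains above it. The choice of $w$ and $B$ then forces $u_r(A_r)=w$. For $j\neq r$, tightness gives $u_j(P_j)\leq w$. Hence every agent has utility at least $w$, and at most $w$ after a suitable item is removed from her bundle.
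\end{proof}

The next theorem shows that no other menu of at most this size guarantees EQ1. This remains true if we restrict the utilities to be additive, or alternatively if we weaken the guarantee to $u_{\max}$-equitability.

\begin{theorem}
\label{thm:lower}
Suppose that a menu contains
\begin{itemize}
\item[(a)] an EQ1 allocation for every instance with additive utilities, or
\item[(b)] a $u_{\max}$-equitable allocation for every instance with monotone utilities.
\end{itemize}
Then it has at least $\binom{m-1}{n-1}$ members. If it has exactly that many, it is nested.
\end{theorem}

\begin{proof}
Write $[a]_+=\max\{a,0\}$.

\emph{Lower bound}: Fix $s\in Q$. In an allocation with any other size vector, some agent $i$ has at most $s_i-1$ items and some agent $j$ has at least $s_j+1$.

For (a), let each agent $k$ value every item at $1/(s_k-\frac12)$. Then $i$ has utility less than $1$, while $j$ has utility more than $1$ even after losing an item. For (b), let $u_k(S)=[\,|S|-s_k+1]_+$. Then $u_{\max}=1$, while $i$ has utility $0$ and $j$ has utility at least $2$. In both cases the menu must contain an allocation with size vector $s$.

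\emph{Equality}: The menu now consists of one allocation $T(s)$ for each $s\in Q$. Suppose that it is not nested. Then there are a positive integer vector $t$ and agents $i\neq j$ such that $A=T(t+e_j)$ and $B=T(t+e_i)$ satisfy $A_i\not\subseteq B_i$. Since $|B_i|=|A_i|+1$, we have $|B_i\setminus A_i|\geq 2$. Every member of the menu other than $A$ and $B$ is of one of two types:
\begin{enumerate}
\item some agent $k$ has fewer than $t_k$ items, and hence some agent $\ell$ has more than $t_\ell$;
\item the size vector is $t+e_k$ for some $k\notin\{i,j\}$.
\end{enumerate}

For (a), define additive utilities by $u_k(g)=1/(t_k-\frac12)$ for $k\notin\{i,j\}$, $u_j(g)=1/t_j$, and
\[
u_i(g)=\begin{cases}(1-\epsilon)/t_i & \text{if } g\in A_i,\\ (1+m\epsilon)/t_i & \text{if } g\notin A_i.\end{cases}
\]
First let $\epsilon=0$. In type 1, agent $k$ has utility less than $1$, and agent $\ell$ has at least $1$ after losing any item. In type 2, agent $j$ has utility $1$, and agent $k$ has more than $1$ after losing any item. These violations of EQ1 are strict, so they persist for small $\epsilon>0$. For such $\epsilon$, agent $i$ has utility $1-\epsilon$ in $A$, while agent $j$ has $1$ after losing any item. In $B$, agent $j$ has utility $1$. After losing any item, agent $i$ still has $t_i$ items, at least one of which is outside $A_i$, so her utility is at least $1+(m-t_i+1)\epsilon/t_i>1$. No member of the menu is EQ1.

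For (b), let $u_k(S)=[\,|S|-t_k+1]_+$ for $k\notin\{i,j\}$, and
\[
u_j(S)=\big[\,|S|-t_j+\tfrac12\big]_+,\qquad
u_i(S)=\big[\,|S|-t_i+\tfrac12+2\epsilon|A_i\setminus S|-\epsilon\big]_+ .
\]
For $0\leq\epsilon<\frac12$, these functions are monotone and vanish on the empty set, and $u_{\max}=1$. When $\epsilon=0$, an allocation of either type has two utilities that differ by at least $\frac32$, so the difference exceeds $1$ for small $\epsilon>0$. In $A$, agents $i$ and $j$ have utilities $\frac12-\epsilon$ and $\frac32$. In $B$, agent $i$ has at least $\frac32+\epsilon$ and agent $j$ has $\frac12$. No member of the menu is $u_{\max}$-equitable.
\end{proof}

Combining the two theorems with Propositions~\ref{prop:acyclic} and~\ref{prop:nested} gives the classification.

\begin{corollary}
\label{cor:main}
For a menu with at most $\binom{m-1}{n-1}$ members, the following are equivalent.
\begin{enumerate}
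\item It contains an EQ1 allocation for all additive utilities.
\item It contains a $u_{\max}$-equitable allocation for all monotone utilities.
\item For all monotone utilities, it contains an EQ1 allocation whose egalitarian welfare is the highest in the menu.
\item It is nested.
\item It is acyclic and has exactly $\binom{m-1}{n-1}$ members.
\end{enumerate}
\end{corollary}

In other words, the smallest menus that guarantee EQ1 are exactly the largest acyclic menus. The menus in the last condition are the tope arrangements of \cite{LohoSm20}, which gives the correspondence with linkage matching fields.

\section{Envy-freeness}

For envy-freeness, the order of the agents cannot be prescribed even on a line \cite{Suksompong19}. We therefore regard the indices of the bundles as \emph{positions} and allow the agents to be assigned to positions afterwards.

\begin{theorem}
\label{thm:ef}
For any monotone utilities, every polyhedral menu contains an allocation whose bundles can be assigned to the agents, one each, so that the result is EF1.
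\end{theorem}

We will round one of the fractional allocations $x(y)$ from \eqref{eq:margins}. On a line, a position shares at most two items with other positions, whereas here it may share up to $n-1$. To handle this, we make each position responsible for just one undecided item, and match it to an agent who can be satisfied whether or not that item arrives. The argument that such an agent exists adapts the treatment of the two boundary items of a block by Bil\`o et al.\ \cite{BiloCaFl22}.

\begin{proof}
We may assume that every nonempty bundle has positive utility for every agent. Otherwise, add $\epsilon|S|$ to each $u_i(S)$; some allocation and assignment work for a sequence of values $\epsilon\to0$, and hence in the limit. Under this assumption an EF1 allocation has no empty bundle, because another bundle would then have at least two items. So it suffices to find an allocation that is contained in the support of some $x(y)$ and is EF1 under some assignment.

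\emph{Responsibility}: For $y\in\Delta_N$ and $x=x(y)$, let
\[
L_j=\{g:x_{jg}>\tfrac34\},\qquad U_j=\{g:x_{jg}\geq\tfrac23\}.
\]
The sets $U_j$ are pairwise disjoint. Call an item \emph{undecided} if it lies in no $L_j$.

Give the edge $(j,g)$ of the complete bipartite graph the weight $\min\{1,4nx_{jg}\}$, and give a path the product of its edge weights. Let $W_j(g)$ be the total weight of the simple paths that start at position $j$ with the edge $(j,g)$ and end at a position. This is a continuous function of $y$. Let $R_j$ be the set of items $g\in M$ that maximize $W_j(g)$. We claim that
\begin{equation}
\label{eq:resp}
\text{each undecided item $g$ has a position $j$ with $x_{jg}>0$ and $R_j=\{g\}$.}
\end{equation}
Indeed, the two largest shares of $g$ are at least $\frac1{4n}$, so two positions $a\neq b$ are joined to $g$ by edges of weight $1$. Since the support of $x$ is a forest, a path of positive weight that leaves $b$ through an item $h\neq g$ avoids $a$ and $g$. It can therefore be appended to the path $a,g,b$. Hence $W_a(g)\geq1+W_b(h)$ for all $h\neq g$, and symmetrically $W_b(g)\geq 1+W_a(h')$ for all $h'\neq g$. If there were items $h'\in R_a-g$ and $h\in R_b-g$, we would get
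\[
W_a(h')\geq W_a(g)\geq 1+W_b(h)\geq 1+W_b(g)\geq 2+W_a(h').
\]
This contradiction proves \eqref{eq:resp}.

\emph{Candidates}: Fix $K>n\max_i u_i(M)$. For $\sigma\in\Delta_N$, define
\[
v_i(S)=u_i(S)+K\sigma_i,\qquad f(S)=\max_i v_i(S),
\]
and let
\[
w_j=12\int_{2/3}^{3/4}f(\{g:x_{jg}\geq\theta\})\,d\theta .
\]
The level $w_j$ is continuous in $(y,\sigma)$ and satisfies $f(L_j)\leq w_j\leq f(U_j)$.

Fix a position $j$. Call a bundle $S$ \emph{safe} if it is empty or if every agent $k$ has an item $g\in S$ with $v_k(S-g)\leq w_j$. If $f(Y)\leq w_j$, then $Y$ and all bundles $Y+g$ are safe. Say that $S$ \emph{suits} agent $i$ if it is safe and $v_i(S)\geq w_j$. Agent $i$ is a \emph{candidate} for $j$ if there are an item $p\in R_j$ and bundles $X,Y$, each containing $L_j$ and contained in $U_j$, such that both $X$ and $Y+p$ suit $i$.

Every position has a candidate. To see this, take any $p\in R_j$ and an inclusion-maximal $Y$ with $L_j\subseteq Y\subseteq U_j$ and $f(Y)\leq w_j$.
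\begin{itemize}
\item If $Y=U_j$, then $f(Y)=w_j$. An agent attaining $f(Y)$ is a candidate, with $X=Y$.
\item Otherwise, let $X=Y+o$ for some $o\in U_j\setminus Y$. Then $f(X)>w_j$, and both $X$ and $Y+p$ are safe. If $X+p$ is safe, then $X$ and $X+p$ suit an agent attaining $f(X)$, so she is a candidate. If it is not safe, then $p\notin X$, and some agent $k$ has $v_k((X+p)-g)>w_j$ for all $g\in X+p$. Taking $g=p$ and $g=o$ shows that $X$ and $Y+p$ suit $k$.
\end{itemize}

Moreover, the set of pairs $(y,\sigma)$ for which $i$ is a candidate for $j$ is closed. Given a convergent sequence of such pairs, pass to a subsequence on which $p$, $X$, and $Y$ are fixed. The conditions that $p\in R_j$ and that $X$ and $Y+p$ suit $i$ are weak inequalities between continuous functions, so they hold in the limit. The inclusions also hold, because $x_{jg}\leq\frac34$ for $g\notin X$ and $x_{jg}\geq\frac23$ for $g\in X$ are closed conditions, and likewise for $Y$.

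\emph{Fixed point}: Consider triples $(y,\sigma,\lambda)$, where $y,\sigma\in\Delta_N$ and $\lambda$ is a nonnegative $n\times n$ matrix with row sums $1$. Let $d_i=\sum_j\lambda_{ji}$. Map each triple to the set of triples $(y',\sigma',\lambda')$ such that
\begin{itemize}
\item $y'$ is supported on the positions $j$ with the smallest $w_j$;
\item $\sigma'$ is supported on the agents $i$ with the smallest $d_i$;
\item row $j$ of $\lambda'$ is supported on the candidates for $j$.
\end{itemize}
This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem, it has a fixed point $(y,\sigma,\lambda)$.

If $y_j>0$, then $w_j$ is smallest. If $y_j=0$, then $w_j=f(\emptyset)$, which is again smallest. So all levels have a common value $w$. Similarly, if $\sigma_i>0$, then $d_i$ is smallest. If $\sigma_i=0$, then $v_i(M)<K/n\leq f(\emptyset)\leq w$, so $i$ is not a candidate for any position and $d_i=0$. Thus all $d_i$ are equal, and $\lambda$ is doubly stochastic. By Birkhoff's theorem, we can assign a different candidate to each position. Let $p_j,X_j,Y_j$ witness that the agent assigned to $j$ is a candidate.

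\emph{Rounding}: For each undecided item $g$, choose a position $a(g)$ as in \eqref{eq:resp}. Then $p_{a(g)}=g$, so different items have different positions. If $j$ is not of the form $a(g)$, let $B_j=X_j$. If $j=a(g)$, let
\[
B_j=\begin{cases}X_j & \text{if } g\in U_k\cap B_k \text{ for some } k\neq j,\\ Y_j+g & \text{otherwise.}\end{cases}
\]
Here $B_j$ depends on at most one other bundle, namely $B_k$ for the position $k\neq j$ with $g\in U_k$. In that case $j,g,k$ is a path in the support of $x$. A cycle of dependencies would involve distinct positions and distinct items, so it would be a cycle in this forest. Hence the bundles are well defined.

An item of $L_k$ lies in $B_k$ and in no other bundle. Now let $g$ be undecided and $j=a(g)$. If $g\in B_k$ for some $k\neq j$, then $g\in U_k$; this $k$ is unique, and $B_j=X_j\subseteq U_j$ does not contain $g$. Otherwise $g\in B_j$. So $B$ is an allocation, and it is contained in the support of $x$.

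Finally, each bundle suits the agent assigned to it. If agent $i$ is assigned $B_j$ and $B_k$ is nonempty, then $v_i(B_j)\geq w\geq v_i(B_k-g)$ for some $g\in B_k$. Subtracting $K\sigma_i$ gives EF1.
\end{proof}

Suksompong's proportionality guarantee carries over with the same constant, which he showed to be optimal even for unrestricted allocations.

\begin{corollary}
\label{cor:prop}
For any additive utilities, every polyhedral menu contains an allocation whose bundles can be assigned so that each agent $i$ has utility at least $\frac1n u_i(M)-\frac{n-1}{n}u_{i,\max}$.
\end{corollary}

\begin{proof}
In an EF1 allocation $A$, we have $u_i(A_j)\leq u_i(A_i)+u_{i,\max}$ for all $j\neq i$. Summing gives $u_i(M)\leq nu_i(A_i)+(n-1)u_{i,\max}$.
\end{proof}

The menus of Example~\ref{ex:cost} let us combine fairness with an objective that is unrelated to the utilities.

\begin{corollary}
\label{cor:cost}
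Consider any monotone utilities and any real costs $c(j,g)$. Call an allocation \emph{economical} if no allocation with the same size vector has a lower total cost.
\begin{enumerate}
\item Some economical allocation is EQ1.
\item Some economical allocation has bundles that can be assigned to the agents in an EF1 manner.
\item For any additive functions $a_1,\dots,a_n$ that are positive on every item, some allocation is EQ1 for $u_1,\dots,u_n$ and Pareto optimal for $a_1,\dots,a_n$.
\end{enumerate}
\end{corollary}

\begin{proof}
For costs as in Example~\ref{ex:cost}, the first two claims follow from Theorems~\ref{thm:eq} and~\ref{thm:ef}. Such costs are dense and there are finitely many allocations, so the general case follows by taking a limit.

For the third claim, apply the first with $c(j,g)=-\log a_j(g)$. The transportation problem has integral optimal solutions, so an economical allocation is also optimal among fractional allocations with the same sizes. By linear programming duality, there are numbers $\alpha_j$ such that each item $g$ goes to an agent minimizing $c(j,g)-\alpha_j$. The allocation therefore maximizes $\sum_j \exp(\alpha_j)\,a_j(A_j)$ over all allocations, and is Pareto optimal.
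\end{proof}

Taking $a_i=u_i$ in the third claim recovers the existence theorem of Freeman et al.\ \cite{FreemanSiVa19}.

If we list all assignments of the bundles, a polyhedral menu becomes a menu of size at most $n!\binom{m-1}{n-1}$ that always contains an EF1 allocation. For fixed $n$, this is optimal up to a polylogarithmic factor. The proof uses random shifts of distance functions, in the spirit of Miller et al.\ \cite{MillerPeXu13}.

\begin{theorem}
\label{thm:eflower}
Let $m>8n$. A menu that contains an EF1 allocation whenever all agents have the same monotone utility function has at least $\frac12\big(\frac{m}{32n^2\ln m}\big)^{n-1}$ members.
\end{theorem}

\begin{proof}
Let $R=\frac{m}{8n}$ and $\beta=\frac{R}{n\ln m}$. Consider a nonempty menu with fewer than $\frac12(\beta/4)^{n-1}$ members, and let $\mathcal{B}$ be the set of its bundles. Then $|\mathcal{B}|\leq nm^{n-1}$. For $B\in\mathcal{B}$, draw independent variables $\theta_B$ with $\Pr[\theta_B\leq a]=\exp(-e^{-a/\beta})$. Define
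\[
\varphi(S)=\max_{B\in\mathcal{B}}\big(\theta_B-|S\triangle B|\big),\qquad u(S)=|S|+\varphi(S)-\varphi(\emptyset).
\]
All marginal utilities of $u$ lie in $[0,2]$. So if all agents have utility function $u$, the utilities in an EF1 allocation differ by at most $2$.

We have $\Pr[|\theta_B|>R]\leq 2e^{-R/\beta}=2m^{-n}$. Hence the event $\mathcal{E}$ that $|\theta_B|\leq R$ for all $B$ has probability more than $\frac12$. On this event, $|\varphi(B)|\leq R$ for all $B\in\mathcal{B}$. A member of the menu with a bundle of fewer than $4R$ items also has a bundle of at least $8R$ items. On $\mathcal{E}$, their utilities differ by more than $2R>2$, so this member is not EF1.

Now let $A$ be a member whose bundles all have at least $4R$ items. Let $\varphi_i$ be the maximum of $\theta_B-|A_i\triangle B|$ over the bundles $B\in\mathcal{B}$ with $|A_i\triangle B|<4R$. On $\mathcal{E}$, we have $\varphi_i=\varphi(A_i)$. Since $|A_i\triangle A_j|\geq 8R$ for $i\neq j$, the variables $\varphi_1,\dots,\varphi_n$ involve disjoint sets of bundles and are independent. Multiplying distribution functions shows that each $\varphi_i$ is distributed as a translate of a single $\theta_B$, so its density is at most $1/\beta$. Therefore the numbers $|A_i|+\varphi_i$ all lie within $2$ of $|A_1|+\varphi_1$ with probability at most $(4/\beta)^{n-1}$.

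By the union bound, with positive probability $\mathcal{E}$ holds and no member of the menu is EF1.
\end{proof}

\section{Conclusion and Future Work}

We asked how economical contiguity is as a way of guaranteeing fairness. For equitability up to one item, the contiguous allocations with nonempty blocks in a fixed order form a smallest possible menu, and the smallest menus are exactly the nested ones. The polyhedral menus among them also match the line for envy-freeness and proportionality.

Several questions remain open.

\begin{itemize}
\item Does Theorem~\ref{thm:ef} hold for every nested menu? Our proof uses the triangulation, so it does not cover menus such as the one in Example~\ref{ex:cyclic}.
\item Can the logarithmic factors in Theorem~\ref{thm:eflower} be removed?
\item How small can a menu be if it must guarantee EF1 only for additive utilities, or EQ1 only for additive utilities with $u_i(M)=1$ for all $i$? Our lower bounds do not apply to these cases.
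\item Given query access to a nested menu and to the utilities, can the allocation in Theorem~\ref{thm:eq} be found in polynomial time, as it can on a line?
\end{itemize}

\end{document}
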